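\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cQ{\mathcal{Q}}

\title{One exchange of labels shows that the Bayes classifier\\ is not identified under unknown noise rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bakshi and Maity showed that, with known class proportions and unknown noise rates, noisy labels determine the Bayes classifier precisely when there are two balanced classes. We give a short, self-contained proof. The positive direction is a known affine identity. For the negative direction, we replace three separate cases by one construction, which exchanges a small amount of probability between two classes. The proof uses no auxiliary lemma and inverts no matrix. It works for every noise matrix with positive determinant, and the two competing noise matrices can be arbitrarily close.
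\end{abstract}

\section{Introduction}

We study a learner who sees a feature $X\in\cX$ together with a corrupted copy $Y'$ of its label $Y\in\cY=\{1,\dots,K\}$, where $K\ge2$. If $P$ is the law of $(X,Y,Y')$, the learner's target is the Bayes classifier of the clean label,
\[
f_P^\star(x)\triangleq\argmax_{y\in\cY}P(Y=y\mid X=x).
\]
Known noise rates can be compensated for by correcting the loss \citep{natarajan}. With two equally likely classes, the rates are not needed \citep{menon,liu}. \citet{bakshi} showed that this is the only such situation, even if the class proportions are known. Their proof, the only one of the full statement that we know of, treats binary, balanced multiclass and imbalanced multiclass problems by different methods. Appendix~\ref{sec:related} reviews earlier work and the ideas we take from it.

This note makes two contributions.
\begin{itemize}
\item We prove non-identifiability for all the remaining $K$ and class proportions at once. The construction needs only one fact about them: the rarest class has probability less than $1/2$.
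\item We make explicit the quantifier over the data distribution, which the original statement leaves implicit, and exhibit two genuine distributions whose Bayes classifiers disagree with positive probability.
\end{itemize}

\section{Identifiability of the Bayes classifier}

We work in the model of \citet{bakshi}. Fix a probability vector $p$ on $\cY$. Its entries are positive, as they must be for the noise rates to be defined. The feature space $\cX$ is arbitrary, provided that it contains two measurable points, which we call $0$ and $1$. A law $Q$ of $(X,Y,Y')$ is \emph{admissible} if (1) $Q_Y=p$, (2) its noise is instance independent,
\begin{equation}\label{eq:ii}
Q(Y'=y'\mid Y=y,X)=Q(Y'=y'\mid Y=y)\triangleq\epsilon_Q(y',y),
\end{equation}
and (3) its noise matrix $E_Q=[\epsilon_Q(y',y)]_{y',y\in\cY}$ has positive determinant. Noise matrices are \emph{stochastic}: their entries are non-negative and each column sums to one.

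For an admissible true law $P$, the laws that the learner cannot rule out form the class
\[
\cQ_P(K,p)\triangleq\{Q\text{ admissible}: Q_{X,Y'}=P_{X,Y'}\}.
\]
We regard $f_Q^\star(x)$ as the set of maximizers and identify classifiers that agree $P_X$-almost surely. The first assertion below is Theorem~2.1 of \citet{bakshi}, and the second comes with our construction. Both are proved in Appendix~\ref{sec:proof}.

\begin{theorem}[Identifiability of the Bayes classifier]\label{th:main}
The set $\{f_Q^\star:Q\in\cQ_P(K,p)\}$ is a singleton for every admissible $P$ if and only if $K=2$ and $p=(1/2,1/2)$.

In every other case, given any stochastic matrix $E$ with $\det E>0$, there are an admissible $P$ with $E_P=E$ and a law $Q\in\cQ_P(K,p)$ such that $f_P^\star(X)$ and $f_Q^\star(X)$ are disjoint with positive probability. The pair can be chosen with $E_Q$ arbitrarily close to $E$.
\end{theorem}

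The original statement suppresses $P$ from the notation. It has to be read with the words ``for every admissible $P$'', as is usual for identifiability, because its ``only if'' part is false for individual laws. For example, if $X$ is constant, then every $Q\in\cQ_P(K,p)$ has posterior $p$, whatever $K$ and $p$ are. Appendix~\ref{sec:technical} gives a second example, as well as a condition under which an individual $P$ does fail to be identified.

\subsection{The identifiable case}

With two classes, noise multiplies the centered posterior by $\det E_Q>0$. The data therefore reveal where $Q(Y=1\mid X)$ exceeds $p_1$. The Bayes classifier asks where it exceeds $1/2$, and for balanced classes these are the same question.

\subsection{The non-identifiable cases}

In a Markov chain $X\to U\to V\to Y'$, an observer of $(X,Y')$ cannot tell whether the clean label is $U$ or $V$. So it suffices to find a step $U\to V$ that has positive determinant, preserves $p$ and changes a decision. We let the rarest class lead narrowly on the event $\{X=1\}$, and then remove its lead by an even exchange with another class.

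Here is the construction for three balanced classes, with probabilities in units of $1/90$. The label $V$ is obtained from $U$ by switching labels $1$ and $3$ with probability $1/10$.
\[
\begin{array}{c|ccc}
 & U=1&U=2&U=3\\\hline
X=1&\mathbf{30}&29&0\\
X=0&0&1&30
\end{array}
\qquad\longrightarrow\qquad
\begin{array}{c|ccc}
 & V=1&V=2&V=3\\\hline
X=1&27&\mathbf{29}&3\\
X=0&3&1&27
\end{array}
\]
Every class keeps its total of $30$, but the decision at $X=1$ changes from $1$ to $2$.

\section{Discussion}

The proof shows why balanced binary problems are exceptional. An event made of the whole rarest class and an equal mass of a rival has probability $2\min_k p_k$. Unless $p=(1/2,1/2)$, some mass lies outside this event, and exchanging labels with that mass breaks the tie. Since the exchange can be arbitrarily small, requiring the noise matrix to lie near the identity would not restore identifiability.

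\appendix

\section{Related work}\label{sec:related}

\textbf{The affine relation} between clean and noisy binary posteriors is standard \citep{natarajan,menon}. \citet{menon} showed that the balanced error can be minimized without the noise rates, which is in substance the positive half of Theorem~\ref{th:main}. A covariance form of identity~\eqref{eq:affine} appears in \citet{liu}. We claim no novelty for that half.

\textbf{Factoring the noise matrix}, and absorbing one factor into the clean posterior, is the usual explanation of why that matrix is not identified \citep{yao,zhang21}. For binary versions in terms of mixtures, see \citet{blanchard} and \citet[Example~2.1]{zhang26}. Our Markov chain is this device.

\textbf{Nearly tied posteriors} are used by \citet{zhu} to explain why only symmetric noise preserves every Bayes decision; the class proportions are unconstrained there. \citet{reeve} derive binary minimax lower bounds from two laws with similar noisy posteriors and different Bayes classifiers. What we add to these ideas is one choice of feature and factor that keeps a prescribed $p$ and covers every case of the theorem. None of the cited results is assumed below.

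\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

\subsection{The balanced binary case}

Let $K=2$ and $Q\in\cQ_P(2,p)$. The columns of $E_Q$ sum to one, so $\det E_Q=\epsilon_Q(1,1)-\epsilon_Q(1,2)$. By \eqref{eq:ii}, $Q(Y'=1\mid X)=\epsilon_Q(1,2)+(\det E_Q)\,Q(Y=1\mid X)$. Subtracting expectations and using $Q_{X,Y'}=P_{X,Y'}$ gives
\begin{equation}\label{eq:affine}
P(Y'=1\mid X)-P(Y'=1)=(\det E_Q)\,\big\{Q(Y=1\mid X)-p_1\big\}.
\end{equation}
If $p_1=1/2$, the sign of the right side determines $f_Q^\star(X)$, and the left side does not depend on $Q$. \qed

\subsection{All other cases}\label{sec:construction}

Number the classes so that $p_1$ is smallest. Then $p_1<1/2$. Fix any $0<t<p_1/2$ and put $s=t(1-2p_1)$.

\paragraph{The feature.}
Let $U\sim p$. Let $X$ be the indicator of an event consisting of all of $\{U=1\}$ and a part of $\{U=2\}$ of probability $p_1-s$; this is possible because $0<p_1-s<p_2$. Given $X=1$, the unique most likely value of $U$ is $1$. Since $\Pr(X=1)<2p_1$, by averaging some class $j$ has
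\[
r\triangleq\Pr(X=1\mid U=j)<2p_1.
\]
In particular $r<1$, so $j\ne1$.

\paragraph{The exchange.}
Using fresh randomness, obtain $V$ from $U$ by changing $1$ to $j$ with probability $t/p_1$ and $j$ to $1$ with probability $t/p_j$. Mass $t$ moves each way, so $V\sim p$. The matrix $T$ of this step is the identity outside a $2\times2$ block, and $\det T=1-t/p_1-t/p_j>0$.

Within $\{X=1\}$, mass $t$ moves from $1$ to $j$ and only $tr$ moves back. Thus, on this event, class $1$ loses $t(1-r)>s$ and no other class has a net loss. Hence
\begin{equation}\label{eq:flip}
\Pr(X=1,V=1)<p_1-s\le\Pr(X=1,V=2).
\end{equation}

\paragraph{The two laws.}
Using fresh randomness again, draw $Y'$ from $V$ with the given noise matrix $E$ (for the first assertion of the theorem, $E=I$ will do). Let $P$ be the law of $(X,V,Y')$ and $Q$ the law of $(X,U,Y')$. Since $X\to U\to V\to Y'$ is a Markov chain, both satisfy \eqref{eq:ii}, with $E_P=E$ and $E_Q=ET$. So both are admissible, and they give $(X,Y')$ the same law. But $f_Q^\star(1)=\{1\}$, whereas $1\notin f_P^\star(1)$ by \eqref{eq:flip}, and $\Pr(X=1)>0$. Finally, $ET\to E$ as $t\to0$. \qed

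\section{A comparison of the two proofs}

\citet{bakshi} pass from noisy to clean probabilities by inverting the noise matrix. For $K=2$ they compute the inverse and eliminate one noise rate. For $K\ge3$ they first prove a lemma that builds a stochastic matrix taking $p$ to the noisy class proportions. They then compose it with a $3$-cycle if $p$ is uniform, and otherwise make a rank-one perturbation and apply the Sherman--Morrison formula. The inverse of a stochastic matrix can have negative entries. To complete that route, one must therefore also choose a data distribution for which the recovered probabilities are non-negative and the decisions actually differ.

Appendix~\ref{sec:construction} only ever adds noise to a label, so every object in it is automatically a probability law. It does not distinguish $K=2$ from $K\ge3$, or uniform from non-uniform $p$. Its calculations are a $2\times2$ determinant and the inequality $t(1-r)>s$.

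\section{Technical complements}\label{sec:technical}

Nothing in this appendix is needed for Theorem~\ref{th:main}. It records how much of the data distribution can be prescribed.

First, the feature need not be discrete. We may replace the two values of $X$ by draws from any two mutually singular laws on $\cX$, such as two densities with disjoint supports, without changing the posteriors. Second, as in the original argument, the noisy class proportions can be any positive vector $p'$: apply the theorem with the following matrix.

\begin{lemma}
For positive probability vectors $p$ and $p'$, there is a stochastic matrix $E$ with $\det E>0$ and $Ep=p'$.
\end{lemma}

\begin{proof}
Take $E=\delta I+(p'-\delta p)\mathbf{1}^\top$ with $\delta=\min_k p'_k/p_k$. Its entries are non-negative, $\mathbf{1}^\top E=\mathbf{1}^\top$, and $Ep=p'$. It preserves coordinate sums and multiplies vectors of sum zero by $\delta$, so $\det E=\delta^{K-1}>0$.
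\end{proof}

The whole of $P$ cannot be prescribed arbitrarily, even if $X$ is informative. Let $K=2$, let $p$ be arbitrary, and suppose that under $P$ the label $Y$ is a function of $X$ and $Y'=Y$. The left side of \eqref{eq:affine} then takes two values that differ by $1$. Every $Q\in\cQ_P(2,p)$ therefore has $\det E_Q\ge1$, which forces $E_Q=I$ and $Q=P$. The same exchange does, however, apply to a large class of individual laws.

\begin{proposition}
Suppose that $p\ne(1/2,1/2)$. Let $P$ be admissible, let all entries of $E_P$ be positive, and let the posterior vector $\eta(X)=(P(Y=k\mid X))_{k\in\cY}$ have the whole probability simplex as its support. Then $\{f_Q^\star:Q\in\cQ_P(K,p)\}$ is not a singleton.
\end{proposition}

\begin{proof}
Take $T$ from Appendix~\ref{sec:construction}, with $t$ so small that $F=E_PT^{-1}$ has positive entries. Then $\mathbf{1}^\top F=\mathbf{1}^\top$ and $\det F>0$. Draw $(X,Y)\sim P_{X,Y}$, then $Z$ from $Y$ by $T$, and then $Y'$ from $Z$ by $F$. Since $FT=E_P$ and $Tp=p$, the law $Q$ of $(X,Z,Y')$ lies in $\cQ_P(K,p)$. Its posterior is $T\eta(X)$.

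Consider the probability vectors $v$ with $v_1>\max_{k\ne1}v_k$ and $(Tv)_1<(Tv)_2$. They form a relatively open subset of the simplex. By \eqref{eq:flip}, this set contains $(p_1,p_1-s,0,\dots,0)/(2p_1-s)$. So $\eta(X)$ falls in it with positive probability, and on that event $f_P^\star(X)$ and $f_Q^\star(X)$ are disjoint.
\end{proof}

\end{document}
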